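# A Sharp Threshold for Noise-Induced Jamming in a Stochastic-Gradient-based Interior-Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point algorithm of Curtis, Kungurtsev, Robinson, and Wang shortens its stochastic-gradient steps so that the iterates stay in inner neighborhoods of a box. Its convergence guarantee requires the ratio $\rho$ of the barrier parameter to the neighborhood parameter to exceed $\kappa+\sigma$, where $\kappa$ bounds the gradient and $\sigma$ bounds the gradient error. It is shown that, for polynomially decaying parameter sequences, this threshold cannot be lowered. For every $\rho<\kappa+\sigma$ and every fixed mini-batch size, a linear program of large dimension with independent, identically distributed gradient samples is constructed on which the unscaled algorithm converges to a nonstationary point with probability as close to one as desired. With history-dependent errors, the guarantee already fails for three variables, whereas it holds for two when $\rho>\kappa+\sigma/2$. Conversely, the guarantee is extended to unbounded errors with a bounded conditional moment of some order above one. It suffices that, with conditional probability bounded away from zero, the error lies below a fixed level smaller than $\rho-\kappa$.

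## 1 Introduction

Interior-point methods usually preserve feasibility by shortening the entire step. The danger is *jamming*, in which the step lengths become summable and the iterates stall at a nonstationary point. Deterministic examples are classical; see Wolfe [12] for a feasible-direction method and Wächter and Biegler [11] for infeasible interior-point methods. With stochastic gradients there is a further difficulty. The length of a shortened step depends on the sample that produced it, so unbiased gradients need not give unbiased steps.

Curtis, Kungurtsev, Robinson, and Wang [4] observed that the analysis of the stochastic interior-point method in [1] does not exclude summable step lengths. For bound constraints, they proposed an algorithm that keeps its iterates at a prescribed distance $\theta_k$ from the boundary while the barrier parameter $\mu_k$ decreases at the same rate. They proved that the barrier gradient vanishes along a subsequence almost surely. Their theorem assumes that the gradient errors are bounded by a known constant $\sigma$, which they identify as a limitation. It also requires
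$$
\rho:=\frac{\mu_1}{\theta_0}>\frac{\kappa+\sigma}{1-2\theta_0/\Delta}, \tag{1.1}
$$
where $\kappa$ bounds the gradient and $\Delta$ is a lower bound on the widths of the box. Roughly, (1.1) makes *every* sampled direction point inward at the edge of the neighborhood. Near that edge, the *mean* direction eventually points inward as soon as $\rho>\kappa$. One might therefore expect that $\sigma$ could be removed from (1.1) by averaging. We show that it cannot, nor can it be replaced by any smaller number.

Later work has changed the algorithm or the oracle. The extension to nonlinear constraints in [2] imposes an inward-pointing condition on each search direction. The methods in [7] and [6] normalize their steps and use devices such as momentum, and [6] allows heavy-tailed errors. The methods in [3, 5] control the accuracy of their estimates as the run proceeds. To our knowledge, it has not been determined whether the term $\sigma$ in (1.1), or the boundedness of the errors, is needed for the algorithm of [4]. A contrast between bounded and Gaussian noise also appears in [9], for the different question of whether subgradient descent avoids repulsive critical points.

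### 1.1 Contributions

We study the algorithm of [4] under a polynomial parameter rule that contains the one used in its stochastic analysis. Items (i) and (ii) concern the identity scaling matrix. Item (iii) allows diagonal scaling matrices with eigenvalues in a fixed positive interval.

1. **(i)** For every $\rho<\kappa+\sigma$, mini-batch size $J$, and $\eta\in(0,1)$, we construct a linear program with independent, identically distributed (i.i.d.) samples on which the algorithm jams with probability at least $1-\eta$. The limit retains at least a fraction $1-\eta$ of the initial optimality gap (Theorem 3.1).
2. **(ii)** With history-dependent errors, which the assumptions of [4] allow, jamming occurs with positive probability in three variables for every $\rho<\kappa+\sigma$ (Theorem 3.2). Three is the least dimension with this property (Theorem 5.1).
3. **(iii)** The errors need not be bounded. A bounded conditional moment of order $p>1$ and a uniformly positive chance of an error of size at most $\tau<\rho-\kappa$ are enough (Theorem 4.1). In particular, under the moment bound, $\rho>\kappa+\sigma$ suffices when $\sigma$ bounds only the conditional mean of the error norm.

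These are worst-case, asymptotic statements. The dimension in (i) is very large and depends on the parameters, on $J$, and on $\eta$. We do not decide the case $\rho=\kappa+\sigma$ or find the exact threshold for two variables.

### 1.2 Notation

We write $[n]:=\{1,\dots,n\}$ and $z^\pm:=\max\{\pm z,0\}$, and $\mathbf 1$ is the all-ones vector. The indicator of an event $E$ is $1_E$. If $j$ denotes a finite lower bound $l_i$, then $\operatorname{dist}_j(x):=x_i-l_i$ and $[v]_j:=v_i$. If $j$ denotes a finite upper bound $u_i$, then $\operatorname{dist}_j(x):=u_i-x_i$ and $[v]_j:=-v_i$. Thus $[v]_j$ is the inward component of $v$.

### 1.3 Organization

Section 2 states the algorithm and assumptions. The examples are constructed in Section 3, and the matching guarantee is proved in Section 4. Section 5 treats one and two variables, and Section 6 concludes.

## 2 Algorithm

The problem is to minimize $f$ over a box $\mathcal B=[l,u]\subseteq\mathbb R^n$ with $l<u$, where some bounds may be infinite. Let $\mathcal N(\theta):=\{x: l+\theta\mathbf 1\le x\le u-\theta\mathbf 1\}$.

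**Assumption 2.1.** The function $f$ is continuously differentiable near $\mathcal B$ and bounded below on $\mathcal B$. On $\mathcal B$, its gradient is Lipschitz continuous and $\|\nabla f\|_\infty\le\kappa$. There is a constant $\chi$ such that $\operatorname{dist}_j(x_k)\le\chi$ for every iterate $x_k$ and finite bound $j$.

The last condition is automatic for a bounded box. Define
$$
\phi(x,\mu):=f(x)-\mu\sum_j\log(\operatorname{dist}_j(x)/\chi),\qquad \nabla\phi_k:=\nabla_x\phi(x_k,\mu_k).
$$
Given an estimate $G_k$ of $\nabla f(x_k)$, write $\xi_k:=G_k-\nabla f(x_k)$. The vector $\nabla\phi_k+\xi_k$ is computable from $G_k$ and $x_k$.

**Algorithm 1** (from [4]). Given $x_1\in\mathcal N(\theta_0)$ and $\{\gamma_{k,\max}\}\subset(0,1]$, for $k=1,2,\dots$:

1. Choose a diagonal $H_k\succ0$ and set $d_k\gets-H_k^{-1}(\nabla\phi_k+\xi_k)$.
2. Choose $\alpha_k>0$.
3. Let $\gamma_k$ be the largest $\gamma\in(0,\gamma_{k,\max}]$ with $x_k+\gamma\alpha_kd_k\in\mathcal N(\theta_k)$.
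4. Set $x_{k+1}\gets x_k+\gamma_k\alpha_kd_k$.

We call $\bar t_k:=\gamma_{k,\max}\alpha_k$ the trial length and $t_k:=\gamma_k\alpha_k$ the step length. Step $k$ is *truncated* if $t_k<\bar t_k$. Let $\{\mathcal F_k\}$ be a filtration such that $(x_k,H_k)$ is $\mathcal F_k$-measurable and $(G_k,\alpha_k)$ is $\mathcal F_{k+1}$-measurable.

**Assumption 2.2.** For some $p\in(1,2]$ and $\sigma_p<\infty$, one has $\mathbb E[\xi_k|\mathcal F_k]=0$ and $\mathbb E[\|\xi_k\|_\infty^p|\mathcal F_k]\le\sigma_p^p$ for all $k$.

**Parameter Rule 2.1.** For constants $a,b>0$ with $a+b\le1$, the following hold for all $k$.

- **(a)** $\mu_k=\mu_1k^{-a}$, $\theta_{k-1}=\theta_0k^{-a}$, and $\lambda_{\min}I\preceq H_k\preceq\lambda_{\max}I$, where all four constants are positive.
- **(b)** $h_k\le\bar t_k\le\bar h_k$, for prescribed positive sequences with $h_k=\Theta(k^{-a-b})$ and $\bar h_k/h_k\to1$.
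- **(c)** If $H_k=I$, then $\alpha_k\mu_k\big(\max_i(x_{k,i}-l_i)^{-2}+\max_i(u_i-x_{k,i})^{-2}\big)\le1$.

This rule is in force throughout. It gives $\mu_k/\theta_{k-1}=\rho$ for all $k$. The sequence
$$
\delta_k:=\theta_{k-1}-\theta_k\sim a\theta_0k^{-1-a}
$$
is decreasing. The guarantee under study is
$$
\liminf_{k\to\infty}\|\nabla\phi_k\|_2=0\quad\text{almost surely.} \tag{2.1}
$$
As shown in [4], a limit point of a subsequence along which $\nabla\phi_k\to0$ is a Karush–Kuhn–Tucker (KKT) point.

**Remark 2.1.** The choices in [4, Section 3.3], with uniformly bounded eigenvalues, satisfy Parameter Rule 2.1. In the notation used there, $a=-t_\mu>\frac12$ and $b=-t_\alpha<\frac12$. The step size lies between $\alpha_{k,\min}=\Theta(k^{-a-b})$ and $\alpha_{k,\min}+O(k^{-2a})$, and $\gamma_{k,\max}=1$ for large $k$. This gives (b), and the inequality $\alpha_k\le\alpha_{k,\rm pre}$ gives (c).

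The same is true if those formulas and (1.1) are used with an underestimate $\hat\sigma<\sigma$. For small $\theta_0$, they then admit some $\rho<\kappa+\sigma$. Hence the examples below apply to any underestimate, however slight.

## 3 Jamming Analyses

In this section, fix $\kappa,\sigma>0$ and the prescribed sequences in Parameter Rule 2.1, with $\theta_0<\frac12$ and $\rho<\kappa+\sigma$. We take $H_k=I$ and start at the center of the box. The examples work for all step sizes that obey the rule with these sequences.

### 3.1 Preliminary Results

Choose $D$ with $\max\{0,\rho-\kappa\}<D<\min\{\rho,\sigma\}$, and let $\varepsilon:=(\sigma-D)/2$. The examples have the form
$$
\min\ \kappa x_0+(\rho-D)\sum_{i\ne0}x_i\quad\text{subject to}\quad x_0\in[0,W],\quad x_i\in[0,1]\ \ (i\ne0). \tag{3.1}
$$
Assumption 2.1 holds, and the only KKT point is the origin. The variables with $i\ne0$ are the *trap variables*. The variable with index $0$ is the *witness*. Its gradient is exact, and it records the lack of progress.

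For a trap variable, write $\xi_{k,i}=D-e_{k,i}$. This error is unbiased and bounded by $\sigma$ precisely when $e_{k,i}$ has conditional mean $D$ and lies in $[-2\varepsilon,2D+2\varepsilon]$. Moreover,
$$
d_{k,i}=e_{k,i}-\psi_k(x_{k,i}),\qquad \psi_k(z):=\rho-\frac{\mu_k}{z}+\frac{\mu_k}{1-z}. \tag{3.2}
$$
Since $x_{k,i}\ge\theta_{k-1}$, one has $\psi_k(x_{k,i})>0$ and $d_{k,i}\le2\sigma$. The next lemma shows that $\psi_k$ alone cannot cause a very short step.

**Lemma 3.1.** There is $c_1>0$, depending only on the prescribed sequences, such that $h_k\ge c_1/k$ for all $k$ and a trap variable with $e_{k,i}=0$ cannot truncate step $k$ at a length below $c_1/k$.

*Proof.* The first claim follows from $a+b\le1$. For the second, it suffices to show that $\psi_k(z)\le Ck(z-\theta_k)$ on $[\theta_{k-1},1-\theta_{k-1}]$ for some constant $C$. Write $z=\theta_{k-1}+s$, so that $z-\theta_k=s+\delta_k$. If $z\le\frac12$, then $\psi_k(z)\le\rho s/\theta_{k-1}+2\mu_k$, where $1/\theta_{k-1}\le k/\theta_0$ and $\mu_k=O(k\delta_k)$. If $z>\frac12$, then $\psi_k(z)\le2\rho$ and $s>\frac12-\theta_0$. ∎

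Each example has an $\mathcal F_k$-measurable quantity $V_k\ge0$ that measures distance from the trap. We follow it over windows of a fixed length $T$, beginning at a large index $K$. Let $K_r:=K+rT$, and let window $r\ge0$ consist of steps $K_r,\dots,K_{r+1}-1$. Define
$$
\nu:=a/3,\qquad\beta:=2/\nu,\qquad E_r:=\{V_{K_i}\le K_i^{2\nu}\delta_{K_i}\text{ for }i=0,\dots,r\}.
$$
In both examples there is $\varepsilon'>0$ such that, on $E_r$, the steps of window $r$ satisfy
$$
t_k\le\frac{V_k+\delta_k}{\varepsilon'},\qquad V_{k+1}+\delta_{k+1}\le\Lambda(V_k+\delta_k),\qquad\Lambda:=2+\frac{2\sigma}{\varepsilon'}. \tag{3.3}
$$
Then $V_k$ and $t_k$ are $O(k^{-1-\nu})$ in that window, with constants independent of $K$. We always take $K$ so large that $\delta_k\le2\delta_{k+T}$ for $k\ge K$ and that, on $E_r$,
$$
t_k\le k^{-1-\nu/2}<c_1/k\quad\text{for }K\le k<K_{r+1}. \tag{3.4}
$$
After $K$ is fixed, we take
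$$
W\ge2+2(\kappa+\rho)t_*,\qquad t_*:=\sum_{k<K}\bar h_k+\sum_{k\ge K}k^{-1-\nu/2}. \tag{3.5}
$$
Since $|d_{k,0}|\le\kappa+\rho$, the witness truncates no step before $K$, and on $E_r$ it truncates no step before $K_{r+1}$. On $\bigcap_rE_r$, one has $\sum_kt_k\le t_*$, so the iterates converge and the limit of the witness lies in $[1,W-1]$.

It remains to make $\bigcap_rE_r$ likely. We use a moment bound of the kind familiar from random affine recursions [8].

**Lemma 3.2.** Suppose that there is a constant $C$ such that, for each $r$, on $E_r$,
$$
V_{K_{r+1}}\le A_rV_{K_r}+C\delta_{K_r},\quad\text{where } A_r\ge0\text{ and }\mathbb E[A_r^\beta|\mathcal F_{K_r}]\le4^{-\beta}. \tag{3.6}
$$
Then, on $\{V_K\le K^\nu\delta_K\}$, one has $\mathbb P[\bigcap_rE_r|\mathcal F_K]\ge1-(1+4C)^\beta/K$.

*Proof.* Condition on $\mathcal F_K$. Let $m_r$ be the $L^\beta$ norm of $1_{E_{r-1}}V_{K_r}/\delta_{K_r}$, where $E_{-1}$ is the sure event. Minkowski's inequality and $\delta_{K_r}\le2\delta_{K_{r+1}}$ give $m_{r+1}\le\frac12m_r+2C$. Hence $m_r\le K^\nu+4C\le(1+4C)K_r^\nu$. By Markov's inequality,
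$$
\mathbb P[E_{r-1}\setminus E_r]\le(m_r/K_r^{2\nu})^\beta\le(1+4C)^\beta K_r^{-2}.
$$
The event $E_0$ holds, and summing over $r\ge1$ proves the claim. ∎

### 3.2 Independent-Sample Setting

Let $G_k$ be the average of $J$ fresh i.i.d. samples, and set $\varepsilon':=\varepsilon/J$. We use two kinds of samples. *Drains* return variables to the edge of the neighborhood. *Pushes* move many variables inward and supply the positive mean. A push also moves some variables slightly outward, so it is cut short if one of those was recently drained.

The construction involves integers $L\ge2$ and $M>JK$. Set $m:=JL$. Let $\mathcal S$ be the family of $m$-element subsets of $[3m]$, and let $\mathcal Q$ be the family of $JK$-element subsets of $[M]$. The trap variables are indexed by $(S,Q)\in\mathcal S\times\mathcal Q$. The index $S$ sustains the trap, and the index $Q$ ensures that the run enters it. One sample $e$ is drawn as follows.

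- With probability $\frac14$, it is a drain. Draw $S_0\in\mathcal S$ uniformly. Set $e_{(S,Q)}=-\varepsilon$ if $S=S_0$, and $e_{(S,Q)}=0$ otherwise.
- With probability $\frac34$, it is a push. Draw a *letter* $j\in[3m]$ and a *label* $\omega\in[M]$, uniformly and independently. Set $e_{(S,Q)}=-\varepsilon$ if $j\in S$ or $\omega\in Q$, and $e_{(S,Q)}=e_+$ otherwise.

Each entry equals $e_+$ with probability $p_+=\frac12(1-JK/M)$ and equals $-\varepsilon$ with probability $p_-=\frac34-p_++\frac1{4|\mathcal S|}$. Set $e_+:=(D+\varepsilon p_-)/p_+$, so that the mean is $D$. As $M\to\infty$, this value tends to a limit no larger than $2D+\varepsilon$. We take $M$ large enough that $e_+\le2D+2\varepsilon$. Each sample then has an unbiased error bounded by $\sigma$. The constants are fixed in the order $L,T,K,M,W$.

Define
$$
v_{k,S}:=\min_{Q\in\mathcal Q}x_{k,(S,Q)}-\theta_{k-1}\ge0,\qquad V_k:=\max_{S\in\mathcal S}v_{k,S}.
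$$
Step $k$ is a *drain step* if all $J$ samples are drains, in which case it has a $J$-tuple of drawn sets. Otherwise it is a *push step*, and $I_k$ denotes its set of letters, so that $1\le|I_k|\le J$.

**Lemma 3.3.** The following hold.

- **(a)** In every step, $v_{k+1,S}\le v_{k,S}+\delta_k+2\sigma t_k$ for all $S$. In a drain step, the last term can be omitted.
- **(b)** If step $k$ is a push step with $I_k\subseteq S$, or a drain step that draws $S$, then $v_{k+1,S}\le v_{k,S}+\delta_k-\varepsilon't_k$.
- **(c)** If a drain step has $t_k<c_1/k$ and is not truncated by the witness, then $v_{k+1,S}=0$ for some drawn set $S$.

In particular, (3.3) holds in every step.

*Proof.* For (a) and (b), apply (3.2) to a variable that attains the minimum in $v_{k,S}$. In (b), all $J$ samples are nonpositive in that entry and at least one equals $-\varepsilon$. In (c), the step is truncated and all trap variables decrease. By Lemma 3.1, a variable that truncates it belongs to a drawn set. Finally, (b) applies to some $S$ in every step. Since $v_{k+1,S}\ge0$, this gives the first inequality in (3.3), and (a) gives the second. ∎

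We now classify push steps using the samples alone. Start with an empty list, and append the tuple of each drain step to it. A push step is *blocked* if the list contains a tuple all of whose sets contain $I_k$. Otherwise it is *free*, and the list is emptied. The essential feature of the next bound is that it does not depend on $L$.

**Lemma 3.4.** Let $F$ be the number of free steps in an infinite i.i.d. sequence of batches. There is $q<1$, depending only on $J$, such that $\mathbb P[F\ge i]\le q^i$ for all $i\ge0$.

*Proof.* Since $m\ge2J$, a uniform $S\in\mathcal S$ contains a given set of at most $J$ letters with probability at least $((m-J)/(3m))^J\ge6^{-J}$. All sets of a tuple do so with probability at least $p_0:=6^{-J^2}$. Choose $i_0$ with
$$
4^J\sum_{i\ge i_0}(1-p_0)^i\le\tfrac12 .
$$
Condition on the event that the first $i_0$ steps are drain steps, which has probability $4^{-Ji_0}$. The expected number of push steps between the $i$th and $(i+1)$st drain steps is less than $4^J$. Given the step types, each of them is covered by none of the first $i$ tuples with probability at most $(1-p_0)^i$. The first free step, if any, must be such an uncovered step. Thus $\mathbb P[F=0]\ge\frac124^{-Ji_0}=:1-q$. The classification restarts after each free step, and the claim follows. ∎

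Fix $L\ge2$ so large that $q\Lambda^{\beta/L}<1$. Then $\Lambda^{1+F/L}$ has a finite $\beta$th moment. Call the list *complete* if it contains the constant tuple $(S,\dots,S)$ for every $S\in\mathcal S$. Let $F_T$ be the number of free steps among the first $T$, and define
$$
A^{(T)}:=\Lambda^{1+F_T/L}\,1_{\{\text{the list is not complete after }T\text{ steps}\}}.
$$
Almost surely, $F$ is finite and every constant tuple occurs infinitely often, so $A^{(T)}=0$ for all large $T$. By dominated convergence, we can fix $T$ with $\mathbb E[(A^{(T)})^\beta]\le4^{-\beta}$. Neither $L$ nor $T$ depends on $K$, $M$, or $W$.

Let $A_r$ be the value of $A^{(T)}$ computed from the batches of window $r$, starting with an empty list. It is independent of $\mathcal F_{K_r}$.

**Lemma 3.5.** Condition (3.6) holds with $C=T^2\Lambda^{2T}$.

*Proof.* Work on $E_r$ and write $\delta:=\delta_{K_r}$. By (3.4) and Lemma 3.3(c), each drain step of the window sets $v_{k+1,S}=0$ for some drawn set $S$. Call that set *fresh* until the next free step.

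We claim that, after $i$ steps of the window, every fresh set has $v_{k,S}+\delta\le\Lambda^i\delta$. Initially no set is fresh, and the same is true after a free step. A drain step preserves the claim by Lemma 3.3(a). In a blocked step, some fresh set contains $I_k$, so Lemma 3.3(b) gives $\varepsilon't_k\le\Lambda^i\delta$. Every $v_{k,S}$, fresh or not, then increases by at most
$$
\delta+(2\sigma/\varepsilon')\Lambda^i\delta\le(\Lambda-1)\Lambda^i\delta .
$$
This proves the claim. It also shows that a step that is not free increases each $v_{k,S}$ by at most $\Lambda^T\delta$.

If the list is complete at the end of the window, then every set is fresh and $V_{K_{r+1}}\le\Lambda^T\delta$.

Otherwise, divide the window into $N\le\min\{T,1+F_T/L\}$ consecutive segments, each with at most $L$ free steps. Consider a segment that begins with $V_k=V$. Its free steps use at most $JL=m$ letters, so a single $S\in\mathcal S$ contains them all. For this $S$, apply Lemma 3.3(b) to the free steps and the preceding bound to the other steps. This gives
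$$
0\le V+T\Lambda^T\delta-\varepsilon'\sum_{k\text{ free}}t_k ,
$$
where the sum is over the segment. By Lemma 3.3(a), the value of $V_k$ at the end of the segment is at most
$$
V+T\Lambda^T\delta+2\sigma\sum_{k\text{ free}}t_k\le\Lambda(V+T\Lambda^T\delta).
$$
Iterating over the segments gives $V_{K_{r+1}}\le\Lambda^NV_{K_r}+T^2\Lambda^{2T}\delta$, as required. ∎

The last lemma of this subsection shows that the run enters the trap.

**Lemma 3.6.** As $K\to\infty$, $\mathbb P[V_K\le K^\nu\delta_K]\to1$, uniformly over the admissible $M$, $W$, and step sizes.

*Proof.* Fix a realization. Some $Q_*\in\mathcal Q$ contains every label drawn before step $K$. Thus, for $k<K$,
$$
e_{k,(S,Q_*)}\le\min\{0,e_{k,(S,Q)}\}\quad\text{for all }S\text{ and }Q.
$$
By Parameter Rule 2.1(c), the map $z\mapsto z-t_k\psi_k(z)$ is nondecreasing on the interval spanned by the trap components of $x_k$. All trap variables start at $\frac12$. By induction, $Q_*$ therefore attains the minimum in $v_{k,S}$ for all $k\le K$. Up to that index, the variable $(S,Q_*)$ does not increase. With Lemma 3.3(b) and (c), this gives $v_{k,S}\le\bar v_k$ for $k\le K$, where $\bar v_1=\frac12$ and
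$$
\bar v_{k+1}=\Big(\bar v_k+\delta_k-\frac{\varepsilon'c_1}{k}\,1_{\{\text{step }k\text{ is a drain step with tuple }(S,\dots,S)\}}\Big)^+ .
$$
The law of this infinite sequence does not depend on $K$, $M$, $W$, or the step sizes.

Let $k_1<k_2<\cdots$ be the steps at which the indicator equals one. Their gaps are i.i.d. geometric, so almost surely $\sum_i1/k_i=\infty$ and $k_{i+1}-k_i=O(\log k_i)$. Since $\sum_k\delta_k<\infty$, one has $\bar v_{k_i+1}=0$ for infinitely many $i$. Also, $(k_{i+1}-k_i)\delta_{k_i}=o(1/k_{i+1})$, so for large $i$ the equality $\bar v_{k_i+1}=0$ implies $\bar v_{k_{i+1}+1}=0$. Hence $\bar v_k=O(\delta_k\log k)$ almost surely. The claim follows because $\mathcal S$ is finite and does not depend on $K$. ∎

We can now prove the main result.

**Theorem 3.1.** Let $\kappa,\sigma>0$, and fix the sequences in Parameter Rule 2.1 with $\theta_0<\frac12$ and $\rho<\kappa+\sigma$. For every mini-batch size $J\ge1$ and $\eta\in(0,1)$, there are a dimension $n$, a number $W\ge1$, and a finitely supported random vector $g\in\mathbb R^n$ with
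$$
\|\mathbb Eg\|_\infty\le\kappa\quad\text{and}\quad\|g-\mathbb Eg\|_\infty\le\sigma
$$
for which the following holds. Run Algorithm 1 with $H_k=I$ on $f(x)=(\mathbb Eg)^Tx$ over $[0,W]\times[0,1]^{n-1}$, starting at the center, with each $G_k$ the average of $J$ fresh copies of $g$. Then, with probability at least $1-\eta$, the step lengths are summable, the iterates converge to a point $\bar x$ that is not a KKT point, and
$$
\liminf_{k\to\infty}\|\nabla\phi_k\|_\infty\ge\kappa,\qquad f(\bar x)-\min_{\mathcal B}f\ge(1-\eta)\big(f(x_1)-\min_{\mathcal B}f\big).
$$

*Proof.* Fix $L$ and $T$ as above. By Lemmas 3.2, 3.5, and 3.6, one has $\mathbb P[\bigcap_rE_r]\ge1-\eta$ for sufficiently large $K$. Fix such a $K$, and then $M$. This determines $n$.

On $\bigcap_rE_r$, the iterates converge and the witness stays within $(\kappa+\rho)t_*$ of $W/2$. Its limit is interior, so $\bar x$ is not a KKT point, and the witness component of $\nabla\phi_k$ tends to $\kappa$. Finally, $\min_{\mathcal B}f=0$, $f(x_1)\le\kappa(W+n)/2$, and $f(\bar x)\ge\kappa(W/2-(\kappa+\rho)t_*)$. Since $n$ and $t_*$ do not depend on $W$, the last claim holds for large $W$. ∎

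### 3.3 History-Dependent Setting

If the law of the error may depend on the past, then a single step can return several variables to the edge of the neighborhood at once. This permits a much smaller example.

**Theorem 3.2.** Let $\kappa,\sigma>0$, and fix the sequences in Parameter Rule 2.1 with $\theta_0<\frac12$ and $\rho<\kappa+\sigma$. There are a linear $f$ on $[0,1]^3$ with $\|\nabla f\|_\infty\le\kappa$, and history-dependent errors with $\mathbb E[\xi_k|\mathcal F_k]=0$ and $\|\xi_k\|_\infty\le\sigma$, with the following property. With positive probability, Algorithm 1, run from the center with $H_k=I$, has summable step lengths and $\nabla\phi_k$ converges to a nonzero vector. With a fourth variable, the iterates converge with positive probability to a point that is not a KKT point.

*Proof.* Use (3.1) with three trap variables, omitting the witness for the first claim. All vectors below refer to the trap variables. Set $\varepsilon':=\varepsilon$ and $V_k:=\max_ix_{k,i}-\theta_{k-1}$.

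*Entry.* For $k<K$, let $e_k$ equal $-\varepsilon\mathbf 1$ or $(2D+\varepsilon)\mathbf 1$, each with probability $\frac12$. With probability $2^{1-K}$, the first value occurs every time. The three variables then remain equal, and $V_{k+1}\le(V_k+\delta_k-\varepsilon c_1/k)^+$. Since $\delta_k=o(1/k)$, this gives $V_K=0$ if $K$ is large.

*The errors in window $r$.* Outside $E_r$, use exact gradients. On $E_r$, define
$$
w:=x_k-\theta_k\mathbf 1,\qquad z:=\varepsilon w/\|w\|_\infty,\qquad D_i:=D-\psi_k(x_{k,i}).
$$
We prescribe the law of $d_k$, which determines $\xi_{k,i}=D_i-d_{k,i}$. The window has two phases.

In the first phase, let $i$ be the least index with $x_{k,i}=\theta_{k-1}$, and let $j,j'$ be the other two. Use each of the following directions with probability $\frac12$:
$$
(d_{k,i},d_{k,j},d_{k,j'})=\begin{cases}(-\varepsilon,\ 2D_j+z_j,\ 2D_{j'}+z_{j'})&\text{(wait)},\\ (2D_i+\varepsilon,\ -z_j,\ -z_{j'})&\text{(transfer)}.\end{cases}
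$$
The first transfer ends this phase and fixes $i,j,j'$ for the rest of the window.

Fix $\pi\in(0,1)$ so small that $((1+\pi)D+2\pi\varepsilon)/(1-\pi)\le D+\varepsilon$. In the second phase, let $y:=((D_1,D_2,D_3)+\pi z)/(1-\pi)$. With probability $\pi$, use the *drain* $d_k=-z$. Otherwise, use one of
$$
(d_{k,i},d_{k,j},d_{k,j'})=(y_i,\ -\varepsilon,\ 2y_{j'}+\varepsilon)\quad\text{and}\quad(y_i,\ 2y_j+\varepsilon,\ -\varepsilon),
$$
each with probability $(1-\pi)/2$.

*Admissibility.* In both phases, the mean direction is $(D_1,D_2,D_3)$. If these three numbers lie in $[0,D]$, then every error is at most $D+2\varepsilon=\sigma$ in magnitude. Every direction has a component equal to $-\varepsilon$; for a transfer, this holds because $w_i$ is the smallest component of $w$. Hence (3.3) holds.

Inductively, $V_k=O(k^{-1-\nu})$ throughout the window, so $\psi_k(x_{k,i})\to0$ uniformly. For large $K$, the three means therefore do lie in $[0,D]$. By (3.4), each step is truncated, necessarily at the lower bound of a trap variable. Together with $V_K=0$, this shows that the index $i$ exists on the entry event. If it ever fails to exist on another history, use exact gradients from then on.

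*Contraction.* Work on the entry event and let $\delta:=\delta_{K_r}$. A wait has length $\delta_k/\varepsilon$ and increases $V_k$ by at most $\Lambda\delta$. The transfer has length $\|w\|_\infty/\varepsilon$. It puts both $j$ and $j'$ at the edge of the neighborhood and gives $V_{k+1}\le\Lambda(V_k+\delta)$.

In the second phase, let $v_k:=\max\{x_{k,j},x_{k,j'}\}-\theta_{k-1}$, which starts at zero. A drain gives $V_{k+1}=0$. Any other step has $t_k\le(v_k+\delta)/\varepsilon$. It therefore gives $v_{k+1}+\delta\le\Lambda(v_k+\delta)$ and increases $V_k$ by at most $\Lambda^T\delta$. Consequently,
$$
V_{K_{r+1}}\le\Lambda\,1_{\{\text{no drain in window }r\}}V_{K_r}+C\delta,
$$
where $C$ depends only on $T$ and $\Lambda$.

Any two consecutive steps of the window contain a drain with conditional probability at least $\pi/2$. Choose $T$ with $\Lambda^\beta(1-\pi/2)^{\lfloor T/2\rfloor}\le4^{-\beta}$, and then choose $K$ large. Lemma 3.2, applied on the entry event, shows that $\bigcap_rE_r$ has positive probability there. On this event, $\nabla_i\phi_k=\psi_k(x_{k,i})-D\to-D$ for each trap variable. The remaining claims follow from (3.4) and (3.5). ∎

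## 4 Convergence Analyses

In Theorem 3.1, every batch has an error of norm at least $D>\rho-\kappa$. We now show that the algorithm recovers if smaller errors occur with any fixed positive probability.

### 4.1 Preliminary Results

The first lemma reduces (2.1) to a statement about how often steps are truncated. As in [4], it uses $\phi$ as a merit function.

**Lemma 4.1.** Under Assumptions 2.1 and 2.2, if $\mathbb P[t_k<\bar t_k]\to0$, then (2.1) holds.

*Proof.* On the convex set $\mathcal N(\theta_k)$, the gradient of $\phi(\cdot,\mu_k)$ is bounded uniformly in $k$ and has Lipschitz constant $O(1/\theta_k)$. The first-order Taylor remainder for a displacement $v$ is therefore at most
$$
C\min\{\|v\|_2,\|v\|_2^2/\theta_k\}\le C\theta_k^{1-p}\|v\|_2^p .
$$
The moments $\mathbb E\|d_k\|_2^p$ are bounded and $\bar h_k/\theta_k\to0$, so the expected remainder for $v=t_kd_k$ is $o(h_k)$.

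Next, $|t_k-h_k|\le\bar h_k-h_k+h_k1_{\{t_k<\bar t_k\}}$. Hölder's inequality gives $\mathbb E[|t_k-h_k|\,\|d_k\|_2]=o(h_k)$. Also, $\mathbb E[\nabla\phi_k^Td_k|\mathcal F_k]\le-\|\nabla\phi_k\|_2^2/\lambda_{\max}$. Since $\phi(x_{k+1},\cdot)$ is nondecreasing, it follows that
$$
\mathbb E\phi(x_{k+1},\mu_{k+1})\le\mathbb E\phi(x_k,\mu_k)-\frac{h_k}{\lambda_{\max}}\mathbb E\|\nabla\phi_k\|_2^2+o(h_k).
$$
The left side is bounded below and $\sum_kh_k=\infty$. Hence $\liminf_k\mathbb E\|\nabla\phi_k\|_2^2=0$, and Fatou's lemma gives (2.1). ∎

For a finite bound $j$, define the slack $s_{k,j}:=\operatorname{dist}_j(x_k)-\theta_{k-1}\ge0$. It satisfies
$$
s_{k+1,j}=s_{k,j}+\delta_k+t_k[d_k]_j .
$$
If $s_{k,j}\le\zeta\theta_{k-1}$, then $[-\nabla\phi_k]_j\ge\rho/(1+\zeta)-\kappa-O(\mu_k)$. Thus, for each $D<\rho-\kappa$, there is $\zeta>0$ such that, for all large $k$,
$$
s_{k,j}\le\zeta\theta_{k-1}\quad\Longrightarrow\quad[-\nabla\phi_k]_j\ge D. \tag{4.1}
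$$

### 4.2 Unbounded-Error Setting

We use the inequality of von Bahr and Esseen [10]. It states that a martingale $M_i$ with $M_0=0$ satisfies $\mathbb E|M_N|^p\le2\sum_{i=1}^N\mathbb E|M_i-M_{i-1}|^p$ for $p\in[1,2]$.

**Theorem 4.1.** Suppose that Assumptions 2.1 and 2.2 and Parameter Rule 2.1 hold. If there are $\tau\in[0,\rho-\kappa)$ and $\pi>0$ such that
$$
\mathbb P[\|\xi_k\|_\infty\le\tau\,|\,\mathcal F_k]\ge\pi\quad\text{for all }k,
$$
then (2.1) holds.

*Proof.* We verify the hypothesis of Lemma 4.1. Fix $D\in(\tau,\rho-\kappa)$, the corresponding $\zeta$ in (4.1), and integers $1\le L<T$. Consider steps $K-T,\dots,K$ as $K\to\infty$, and write $\hat h:=K^{-a-b}$. For large $K$, these steps have $c_2\hat h\le h_k\le\bar h_k\le C_2\hat h$, with positive constants independent of $L$ and $T$.

Choose $y_K\to\infty$ so slowly that $y_K\hat h=o(\theta_K)$ and $y_K(\bar h_k-h_k)=o(\hat h)$ over these steps. Let $\Omega_K$ be the event that $\|d_k\|_\infty\le y_K$ in all of them. Then $\mathbb P[\Omega_K]\to1$, and on $\Omega_K$ every slack changes by $o(\theta_K)$. Let
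$$
\mathcal A:=\{j:s_{K-T,j}\le\zeta\theta_K/2\}.
$$
On $\Omega_K$, for large $K$, only bounds in $\mathcal A$ can truncate these steps, and (4.1) applies to those bounds throughout.

Call a step *quiet* if $\|\xi_k\|_\infty\le\tau$. On $\Omega_K$, a quiet step has $[d_k]_j\ge(D-\tau)/\lambda_{\max}$ for all $j\in\mathcal A$. It is therefore not truncated, and it increases each of these slacks by at least $c_3\hat h$, where $c_3:=c_2(D-\tau)/\lambda_{\max}$.

Let $k_0$ be the first index in $\{K-T+L,\dots,K\}$ that immediately follows $L$ quiet steps. This is a stopping time, and it fails to exist with probability at most $(1-\pi^L)^{\lfloor T/L\rfloor}$. When it exists, define the martingales
$$
M_{i,j}:=\sum_{k=k_0}^{\min\{k_0+i-1,K\}}(h_k/\hat h)\,[H_k^{-1}\xi_k]_j ,
$$
and set them to zero otherwise. The $p$th moments of their increments are bounded independently of $L$ and $T$.

Suppose that $\Omega_K$ holds, $k_0$ exists, and step $K$ is truncated. Let $k_0+i-1$ be the first truncated step from $k_0$ on. Its trial point has a negative slack at some $j\in\mathcal A$, so
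$$
0>s_{k_0,j}+\sum_{k=k_0}^{k_0+i-1}\bar t_k[d_k]_j\ge\hat h\big(c_3(L+i)-M_{i,j}-o(1)\big).
$$
For large $K$, this gives $M_{i,j}\ge c_3(L+i)/2$. Hence $\max_{i\le2^rL}|M_{i,j}|\ge c_32^rL/4$ for some integer $r\ge0$. By Doob's inequality and [10], the probability of this event, summed over $r$ and over the at most $2n$ bounds, is at most $CL^{1-p}$. Here $C$ does not depend on $L$ or $T$. Thus
$$
\limsup_{K\to\infty}\mathbb P[t_K<\bar t_K]\le(1-\pi^L)^{\lfloor T/L\rfloor}+CL^{1-p}.
$$
Let $T\to\infty$, and then $L\to\infty$. ∎

**Corollary 4.1.** Under Assumptions 2.1 and 2.2 and Parameter Rule 2.1, each of the following implies (2.1).

- **(a)** $\mathbb E[\|\xi_k\|_\infty|\mathcal F_k]\le\sigma$ for all $k$, and $\rho>\kappa+\sigma$.
- **(b)** $\rho>\kappa$, and $\xi_k$ is the sum of an error satisfying Assumption 2.2 and a centered Gaussian vector with fixed nonsingular covariance, independent of that error and of $\mathcal F_k$.
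- **(c)** $\rho>\kappa$, and $G_k$ averages a fixed number $J>2\sigma^2\log(2n)/(\rho-\kappa)^2$ of conditionally independent unbiased samples whose errors are bounded by $\sigma$ in $\infty$-norm.

*Proof.* For (a), apply Markov's inequality with $\tau\in(\sigma,\rho-\kappa)$. For (b), the first summand lies in a fixed bounded set with conditional probability at least $\frac12$, and the Gaussian density is bounded away from zero on bounded sets. For (c), Hoeffding's inequality gives $\mathbb P[\|\xi_k\|_\infty>\tau|\mathcal F_k]\le2n\exp(-J\tau^2/(2\sigma^2))$, which is below one for $\tau$ close to $\rho-\kappa$. ∎

**Remark 4.1.** By Theorem 3.1 and part (a), the threshold over all dimensions is exactly $\kappa+\sigma$. This holds whether $\sigma$ bounds $\|\xi_k\|_\infty$ surely or bounds its conditional $L^p$ norm for a given $p>1$. By part (b), when $\rho>\kappa$, adding Gaussian noise to either example restores (2.1), although the resulting $\pi$ may be extremely small. By part (c), when $\rho>\kappa$, the dimension in Theorem 3.1 must grow at least exponentially with $J$.

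## 5 Obstacles for a Smaller Example

The example in Theorem 3.2 uses two variables to cut steps short while the third waits to be drained. We show here that fewer variables cannot attain the threshold.

**Theorem 5.1.** Suppose that Assumption 2.1 and Parameter Rule 2.1 hold, $H_k=I$, $\mathbb E[\xi_k|\mathcal F_k]=0$, and $\|\xi_k\|_\infty\le\sigma$, where $\sigma>0$. If $n=1$ and $\rho>\kappa$, or if $n=2$ and $\rho>\kappa+\sigma/2$, then almost surely only finitely many steps are truncated, and (2.1) holds.

*Proof.* Choose $D\in(0,\min\{\sigma,\rho-\kappa\})$, with $D>\sigma/2$ if $n=2$. Let $B:=\sigma-D$ and $\hat h_k:=k^{-a-b}$. There are positive constants such that $h_k\ge c_2\hat h_k$, $\|d_k\|_\infty\le C_3$, and $\delta_k+C_3\bar h_k\le C_4\hat h_k$. Each slack thus changes by at most $C_4\hat h_k$ in step $k$.

When (4.1) applies, $[d_k]_j$ has conditional mean at least $D$. It is then at least $-B$, and it is at least $D/2$ with conditional probability at least $\pi:=D/(2C_3)$.

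Call bound $j$ *$y$-close* at $k$ if $s_{k,j}\le y\hat h_k$. Only a $C_4$-close bound can truncate a step. For fixed $y$ and large $k$, (4.1) applies to every $y$-close bound, and each variable has at most one such bound. Below, $K$ is any sufficiently large index and probabilities are conditional on $\mathcal F_K$.

*Step 1. There is $L\ge C_4$ such that, if no bound is $L$-close at $K$, then no step from $K$ on is truncated, with probability at least $\frac12$.*

Stop the process when some bound becomes $C_4$-close. Until then, no step is truncated. Let $\Phi_{k,j}:=\exp(-\lambda s_{k,j}/\hat h_k)$. The ratio $s_{k,j}/\hat h_k$ increases by at least $t_k[d_k]_j/\hat h_k$. If $s_{k,j}\le\zeta\theta_{k-1}$, this quantity is bounded and has conditional mean at least $c_2D/2$. For a small fixed $\lambda>0$, it follows that $\mathbb E[\Phi_{k+1,j}|\mathcal F_k]\le\Phi_{k,j}$. If instead $s_{k,j}>\zeta\theta_{k-1}$, then $\Phi_{k+1,j}\le\exp(-\lambda(\zeta\theta_0k^b-C_4))$. By optional stopping, the probability of ever stopping is at most
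$$
4e^{\lambda C_4}\Big(e^{-\lambda L}+\sum_{k\ge K}e^{-\lambda(\zeta\theta_0k^b-C_4)}\Big),
$$
which is at most $\frac12$ for large $L$ and $K$.

*Step 2. Fix an integer $N>2L/(c_2D)$ and let $L':=L+NC_4$. If at most one bound is $L'$-close at $K$, then, with probability at least $\pi^N$, within $N$ steps there is an index at which no bound is $L$-close.*

A bound that is not $L'$-close at $K$ cannot become $L$-close in $N$ steps. While the remaining bound $j$ is $L$-close, each step has $[d_k]_j\ge D/2$ with conditional probability at least $\pi$. Such a step is not truncated, and it increases $s_{k,j}/\hat h_k$ by at least $c_2D/2$.

*Step 3. If $n=2$ and two bounds are $L'$-close at $K$, then, with probability at least $\frac12$, there is a later index at which at most one bound is $L'$-close.*

Number these bounds 1 and 2, and let $k_1$ be the first index at which one of them is not $L'$-close. No other bound is $L'$-close up to that index. For $k<k_1$, let $w_j:=s_{k,j}+\delta_k$. Since $[d_k]_1\ge-B$,
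$$
t_k[d_k]_1^-\le B\min\{\bar h_k,w_1/B\},\qquad t_k[d_k]_2^+\ge[d_k]_2^+\min\{h_k,w_1/B\}.
$$
The second inequality holds because only bound 1 can truncate the step when $[d_k]_2>0$. Since $B<D$ and $\bar h_k/h_k\to1$, the conditional mean of $t_k([d_k]_2^+-[d_k]_1^-)$ is nonnegative. The same holds with the indices exchanged. Hence
$$
\mathbb E[s_{k+1,1}+s_{k+1,2}|\mathcal F_k]\ge s_{k,1}+s_{k,2}+2\delta_k\quad\text{for }k<k_1 .
$$
The sum of the two slacks, stopped at $k_1$, is at most $2(L'+C_4)\hat h_K$. Since $\sum_{k\ge K}\delta_k=\theta_{K-1}$, it follows that
$$
\mathbb P[k_1=\infty]\le(L'+C_4)\hat h_K/\theta_{K-1}=O(K^{-b}),
$$
which proves Step 3.

Together, the three steps show that the event of finitely many truncations has conditional probability at least $\pi^N/4$ given $\mathcal F_K$, for every large $K$. By Lévy's zero-one law, it has probability one. Lemma 4.1 then gives (2.1). ∎

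## 6 Conclusion

Under polynomial parameter sequences, $\kappa+\sigma$ is the exact worst-case threshold for the ratio $\mu_1/\theta_0$ in the algorithm of [4]. Below it, unbiased noise can jam the unscaled algorithm on a linear program, and no fixed mini-batch size prevents this in all dimensions. Above it, the errors need only a moment bound. It remains to determine the behavior at $\rho=\kappa+\sigma$, the exact threshold for two variables, and the least dimension in which i.i.d. samples can cause jamming for given $\rho$ and $J$.
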